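# Peak-Aware Online Economic Dispatching When the Meter Has Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand meter bills an average of recent grid draws, and a microgrid controller can act many times while that average forms. Existing competitive analyses of peak-aware economic dispatching identify these two time scales. We determine the price of uncertainty when they are separated.

Consider a fast-responding generator of finite capacity and unit cost $p_g$, spot prices varying arbitrarily in $[\beta p_g,p_g]$, and a block or rolling metering window of at least two control steps. Without look-ahead, the best competitive ratio, in the worst case over peak prices and horizons, is exactly
$$\frac{1}{1-W(1-\beta)},$$
where $W$ is the Lambert function. At $\beta=0$ this is $2.31$, against $1.58$ when the time scales coincide.

More generally, we give the exact ratio for a class of fading meters that includes thermal meters. It depends on the meter only through the fraction of a draw that can remain in the reading one step later. With $w$ steps of look-ahead and a constant spot price, the same formula holds with the fraction remaining after $w+1$ steps. We also settle deterministic dispatching of indivisible units for window meters with a constant price and short look-ahead.

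## 1. Introduction

Large electricity customers pay for the energy they draw and for the highest reading of their demand meter. A microgrid can lower that reading by running a local generator, whose energy costs more than the grid's. Zhang, Hajiesmaili, Cai, Chen and Zhu [1] cast this trade-off as an online problem. They cut the demand into unit layers, each a rent-or-buy problem, and obtained the optimal ratios $2-\beta$ (deterministic) and $\mathrm e/(\mathrm e-1+\beta)$ (randomized) for a layer. Here $\beta$ is the lowest spot price divided by the generation cost.

In their model, one 15-minute slot is both the meter's averaging period and the controller's decision period. The controller thus learns a whole slot's demand before choosing that slot's generation. We ask: *what is the price of uncertainty if demand is revealed, and must be served, while the meter is averaging?* Two difficulties arise.

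▷ **A draw stays in the reading.** A surge beyond the generator's capacity must go to the grid. The offline optimum prepares by generating just beforehand, so that the surge meets an empty window. An online controller may have just filled that window.

▷ **Steps compete for the same allowance.** A draw now can block a cheaper draw a moment later. Even with the peak level fixed, dispatching remains an online problem, and horizontal layers of demand are no longer independent.

Our contributions are as follows. All concern generators without ramping limits.

▷ In Sec. 2 we define *fading meters*, which include block, rolling and thermal meters. Their *retention* $\kappa_j$ is the largest fraction of a draw that remains in the reading $j$ steps later.

▷ In Sec. 3 we construct nested schedules that replace the layers of [1]. We handle price changes by sending a price-dependent share of the demand directly to the generator.

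▷ In Sec. 4 we prove that, with finite capacity and look-ahead $w$, the price of uncertainty is
$$\rho(\beta,\lambda)=\frac{\mathrm e^{\theta}}{\mathrm e^{\theta}-1+\beta},\qquad \theta=1-\lambda+W\big((\lambda-\beta)\mathrm e^{\lambda-1}\big),\qquad \lambda=\kappa_{w+1}.$$
For $w=0$ this holds with varying spot prices. For $w\ge1$ it holds if the price is constant, or $\kappa_{w+1}=\kappa_1$, or $\kappa_1\le0.93$. The upper bound holds for every peak price and horizon, and the lower bound is approached as both grow. For a window of $M\ge2$ steps and any $w\le M-2$, the value is $1/(1-W(1-\beta))$. This exceeds even the deterministic ratio $2-\beta$ of [1].

▷ In Sec. 5 we treat deterministic algorithms with indivisible units. For a window of $M$ steps, $w\le M-2$ and a constant price, we find the optimal ratio. It equals $(3+\sqrt5)/2$ at $\beta=0$.

## 2. Problem Formulation

A billing cycle consists of control steps $\mathcal T=\{1,\dots,T\}$.

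| Notation | Definition |
|---|---|
| $e(t),u(t),v(t)$ | Net demand, local generation and grid draw |
| $C$ | Generator capacity per step, $0<C<\infty$ |
| $p_g,p_e(t),p_m$ | Generation cost, spot price and peak price |
| $k(t,i)$ | Weight of the draw at step $i$ in the reading at step $t$ |
| $w$ | Look-ahead, in steps |
| $\alpha,\lambda$ | $\alpha=1-\beta$ and $\lambda=\kappa_{w+1}$ |

**Demand and supply.** Demands are arbitrary nonnegative reals. A schedule is feasible if $0\le u(t)\le C$, $v(t)\ge0$ and $u(t)+v(t)\ge e(t)$. Prices satisfy $\beta p_g\le p_e(t)\le p_g$ for a known $\beta\in[0,1)$.

**The meter.** The reading at step $t$ is $m_v(t)=\sum_{i\le t}k(t,i)v(i)$, where $0\le k(t,i)\le1$ and $k(t,t)=1$. We call the meter *fading* if its weights are periodic under a shift of both indices, the retention $\kappa_j=\max_t k(t+j,t)$ tends to $0$, and
$$k(\ell,i)\le k(\ell,t)\,k(t,i)\qquad\text{for all } i\le t\le\ell. \tag{1}$$
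By (1), $\kappa_{i+j}\le\kappa_i\kappa_j$, so $\kappa_j$ is nonincreasing. All meters below are fading. The main examples are these.

- A *window meter* of length $M$ reads either the total of the last $M$ draws (rolling) or the running total in the current block of $M$ steps (block). It has $\kappa_j=1$ for $j<M$ and $\kappa_j=0$ otherwise.
- A *thermal meter* has $k(t,i)=a^{t-i}$ with $0<a<1$, so $\kappa_j=a^j$.
- The *memoryless meter* is the window meter with $M=1$. It gives problem FS-PAED of [1].

**Cost model.** The cost is $\sum_t\big(p_gu(t)+p_e(t)v(t)\big)+p_m\max_t m_v(t)$. Oversupply never helps, so we assume $u+v=e$. Put
$$r(t)=p_g-p_e(t),\qquad \bar r=\alpha p_g,\qquad B=\sum_t p_e(t)e(t).$$
Then $0\le r(t)\le\bar r$, and
$$\mathsf{Cost}=B+\sum_t r(t)u(t)+p_m\max_t m_v(t). \tag{2}$$
Fix an offline optimum $(u^*,v^*)$. Write $z$ for its peak reading and $U=\sum_t r(t)u^*(t)$, so that $\mathsf{OPT}=B+U+p_mz$.

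**Online algorithms.** At step $t$, an algorithm knows all parameters, together with the demands and prices up to step $t+w$. It is $R$-competitive if its expected cost is at most $R\cdot\mathsf{OPT}$ on every input. For a given meter, $\beta$, $C$ and $w$, the *price of uncertainty* $\mathbf{PoU}$ is the infimum of those $R$ for which an $R$-competitive algorithm exists for all $p_g,p_m>0$ and all $T$.

**The ratio.** Let $\theta\in(0,1]$ solve
$$(1-\theta)\mathrm e^\theta=\beta+\lambda(\mathrm e^\theta-1). \tag{3}$$
The left side minus the right side is strictly decreasing on $[0,1]$, positive at $0$ and nonpositive at $1$, so $\theta$ exists and is unique. Substituting $\omega=\theta-1+\lambda$ turns (3) into $\omega\mathrm e^\omega=(\lambda-\beta)\mathrm e^{\lambda-1}$, which gives the formula of Sec. 1 with the principal branch of $W$. Set
$$c=\frac1{\mathrm e^\theta-\alpha},\qquad \rho=\rho(\beta,\lambda)=c\,\mathrm e^\theta=1+c\alpha. \tag{4}$$

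## 3. Dispatching Under a Fixed Cap

It is not enough to run the break-even algorithm BED of [1] on the individual steps with a rescaled peak price $X$. Take a rolling window, zero spot prices, $p_m=1$ and $p_g\to0$. A long run of unit demands spaced $M$ apart gives ratio at least $X$. Consecutive unit demands that stop $M$ steps after BED turns to the grid give ratio at least $M/X$. One of the two is at least $\sqrt M$.

We therefore build a schedule for each cap $h\ge0$ on the reading. The differences between neighboring schedules will serve as layers.

### 3.1 Thinning the Demand

Split the demand into a *forced* part $f(t)=(e(t)-C)^+$ and an *optional* part $d(t)=\min\{e(t),C\}$. Every feasible schedule has $v\ge f$. Hence $L:=\max_t m_f(t)\le z$.

If the spot price is known to be constant, let $\tilde r(t)=r(t)$. Otherwise let $\tilde r(t)=\max\{r(t),\kappa_1\bar r\}$. In both cases,
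$$\kappa_1\tilde r(t+1)\le\tilde r(t). \tag{5}$$
Define $\varphi(t)=r(t)/\tilde r(t)$, with $0/0=1$, and $\tilde d(t)=\varphi(t)d(t)$. The amount $d(t)-\tilde d(t)$ will always be generated locally. This contributes
$$Q=\sum_t r(t)\big(1-\varphi(t)\big)d(t)$$
to (2). We account for the rest at the inflated rate $\tilde r(t)$. Note that $\tilde r(t)\tilde d(t)=r(t)d(t)$.

### 3.2 The Cap Rule

Let $V(t)=\{\ell\in\mathcal T: t\le\ell\le t+w,\ k(\ell,t)>0\}$ index the visible readings that step $t$ affects. The cap rule draws as much optional demand as these readings allow:
$$x_h(t)=\min\left\{\tilde d(t),\ \left[\min_{\ell\in V(t)}\frac{h-m_f(\ell)-\sum_{i<t}k(\ell,i)x_h(i)}{k(\ell,t)}\right]^+\right\}. \tag{6}$$
This can be evaluated at step $t$. As a function of $h$, it is continuous and piecewise linear with finitely many pieces. Also $x_0=0$, and $x_h=\tilde d$ for large $h$.

Write $\Lambda_h(\ell,t)=m_f(\ell)+\sum_{i\le t}k(\ell,i)x_h(i)$. Two facts follow directly from (6).

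- **(F1)** If $x_h(t)>0$, then $\Lambda_h(\ell,t)\le h$ for all $\ell\in V(t)$.
- **(F2)** If $x_h(t)<\tilde d(t)$, then $\Lambda_h(\ell,t)\ge h$ for some $\ell\in V(t)$.

**Lemma 1.** *Each $x_h(t)$ is nondecreasing in $h$.*

*Proof.* Outside finitely many points, the $h$-axis splits into open intervals on which all $x_h(t)$ are affine and each step $t$ has one of two types. Either $x_h(t)$ is identically $0$ or $\tilde d(t)$, or $t$ is *free*: $0<x_h(t)<\tilde d(t)$ and $\Lambda_h(\ell_t,t)=h$ for a fixed $\ell_t\in V(t)$. On such an interval, let $x'(t)$ be the slope. For free $t$,
$$\sum_{i\le t}k(\ell_t,i)x'(i)=1. \tag{7}$$
We show $x'(t)\ge0$ by induction over the free steps. For the first one, this is immediate from (7).

Let $\tau<t$ be consecutive free steps. Suppose $t\le\ell_\tau$. Then $k(\ell_\tau,t)\ge k(\ell_\tau,\tau)>0$ by (1), so $\ell_\tau\in V(t)$. Since $x_h(t)>0$, we get $\Lambda_h(\ell_\tau,t)>\Lambda_h(\ell_\tau,\tau)=h$, contradicting (F1).

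Hence $\ell_\tau<t\le\ell_t$, and (1) gives $k(\ell_t,i)\le k(\ell_\tau,i)$ for $i\le\tau$. By (7) and the induction hypothesis,
$$k(\ell_t,t)x'(t)=1-\sum_{i\le\tau}k(\ell_t,i)x'(i)\ge1-\sum_{i\le\tau}k(\ell_\tau,i)x'(i)=0.$$
Continuity in $h$ finishes the proof. ∎

An unforeseen surge can push the reading above the cap. The next lemma bounds the overshoot.

**Lemma 2.** *Every reading of the schedule $f+x_h$ is at most $\max\{h,\ L+\lambda h\}$.*

*Proof.* Fix $\ell$, and let $t\le\ell$ be the last step with $k(\ell,t)x_h(t)>0$. If there is none, the reading is $m_f(\ell)\le L$. Otherwise it equals $\Lambda_h(\ell,t)$. If $\ell\le t+w$, this is at most $h$ by (F1). If $\ell>t+w$, then (1) gives
$$\Lambda_h(\ell,t)\le L+k(\ell,t)\sum_{i\le t}k(t,i)x_h(i)\le L+\lambda h,$$
where the last step applies (F1) to $t\in V(t)$. ∎

Define the accounted generation cost under cap $h$ by
$$g_t(h)=\tilde r(t)\big(\tilde d(t)-x_h(t)\big),\qquad G_t(h)=\sum_{i\le t}g_i(h).$$
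At the offline peak level, this cost is no larger than the offline optimum's.

**Lemma 3.** $G_T(z)\le U$.

*Proof.* Let $x^*=\varphi\cdot(v^*-f)$. Then $0\le x^*\le\tilde d$, all readings of $f+x^*$ are at most $z$, and $\tilde r\cdot(\tilde d-x^*)=r\,u^*$. With $\Delta=x_z-x^*$, it therefore suffices to show $\sum_i\tilde r(i)\Delta(i)\ge0$.

Let $\mathcal S=\{t:x_z(t)<\tilde d(t)\}$. For $t\notin\mathcal S$ we have $\Delta(t)\ge0$. For $t\in\mathcal S$, (F2) gives $\ell_t\in V(t)$ with $\Lambda_z(\ell_t,t)\ge z\ge m_f(\ell_t)+\sum_{i\le t}k(\ell_t,i)x^*(i)$. Thus
$$\sum_{i\le t}k(\ell_t,i)\Delta(i)\ge0. \tag{8}$$

We choose multipliers $y_t\ge0$ for $t\in\mathcal S$, working backward in time, so that
$$q(i):=\sum_{t\in\mathcal S,\ t\ge i}y_t\,k(\ell_t,i)\le\tilde r(i),\qquad\text{with equality for } i\in\mathcal S.$$
Suppose this is done for all steps after $i$. The terms with $t>i$ contribute nothing if $i=T$. Otherwise, by (1) and (5), they contribute at most $\kappa_1q(i+1)\le\kappa_1\tilde r(i+1)\le\tilde r(i)$. If $i\in\mathcal S$, some $y_i\ge0$ then gives equality, since $k(\ell_i,i)>0$.

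Finally, by (8),
$$\sum_i\tilde r(i)\Delta(i)\ge\sum_iq(i)\Delta(i)=\sum_{t\in\mathcal S}y_t\sum_{i\le t}k(\ell_t,i)\Delta(i)\ge0.\qquad∎$$

## 4. The Price of Uncertainty

### 4.1 From Fixed Caps to Threshold Algorithms

The algorithm $\mathcal A_s$ simulates all caps. It follows the one that would have been best so far if the peak price were $s\,p_m$.

> **Algorithm 1: $\mathcal A_s$, for $s\in(0,\infty]$.** At each step $t$:
> 1. Compute the functions $h\mapsto x_h(t)$ and $G_t$.
> 2. Let $h_t$ be the smallest minimizer of $s\,p_mh+G_t(h)$ over $h\ge0$. If $s=\infty$, let $h_t=0$.
> 3. Set $v(t)=f(t)+x_{h_t}(t)$ and $u(t)=e(t)-v(t)$.

The schedule is feasible because $0\le u(t)\le d(t)\le C$.

**Proposition 1.** *For finite $s$, let $H_s=s\,p_mh_T+G_T(h_T)$. Then*
$$\mathsf{Cost}(\mathcal A_s)\le B+Q+H_s+p_m\max\{h_T,\ L+\lambda h_T\}.$$
*Moreover, $\mathsf{Cost}(\mathcal A_\infty)=B+G_T(0)+p_mL$, where $G_T(0)=\sum_tr(t)d(t)$.*

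*Proof.* By Lemma 1, $g_t$ is nonincreasing. Any $h<h_{t-1}$ is strictly worse than $h_{t-1}$ at step $t-1$, and remains so after $g_t$ is added. Hence $h_t$ is nondecreasing in $t$. Lemma 1 then gives $v\le f+x_{h_T}$, and Lemma 2 bounds the peak.

Let $\mu_t=\min_h\big(s\,p_mh+G_t(h)\big)$, with $\mu_0=0$. Evaluating at $h_t$ shows $\mu_t\ge\mu_{t-1}+g_t(h_t)$. Therefore $\sum_tg_t(h_t)\le\mu_T=H_s$. Since $r\le\tilde r$, we obtain $\sum_tr(t)u(t)\le Q+H_s$, and (2) gives the first claim. The second holds because $\mathcal A_\infty$ has $v=f$ and $u=d$. ∎

### 4.2 An Optimal Online Algorithm

*Memory-aware Economic Dispatching* (**MED**) runs $\mathcal A_s$ with a random $s$. The distribution has density $c\,\mathrm e^s$ on $(0,\theta]$ and an atom of mass $c\beta$ at $\infty$. By (4), the total mass is $1$.

**Theorem 1.** *Suppose that at least one of the following holds:*

*(a) $\kappa_{w+1}=\kappa_1$, which is automatic when $w=0$;*

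*(b) $\kappa_1\le0.93$;*

*(c) the spot price is known to be constant.*

*Then MED is $\rho(\beta,\kappa_{w+1})$-competitive for all $C$, $p_g$, $p_m$ and $T$.*

*Proof.* For $s\ge0$, define
$$D(s)=\min_{h\ge z}\big(s\,p_mh+G_T(h)\big),$$
and let $\hat h(s)$ be the smallest minimizer. The function $D$ is concave and piecewise linear, with $D(0)=0$ and $D'(s)=p_m\hat h(s)$ at all but finitely many points.

For the run of $\mathcal A_s$, we have $H_s\le D(s)$. We also have $\hat h(s)\ge\max\{h_T,z\}$, since $h_T\ge z$ implies $\hat h(s)=h_T$. As $L\le z$ and $\lambda\le1$,
$$\max\{h_T,\ L+\lambda h_T\}\le\max\{h_T,z\}+\lambda z.$$
Proposition 1 thus gives, for almost every $s$,
$$\mathsf{Cost}(\mathcal A_s)\le B+Q+D(s)+D'(s)+\lambda p_mz.$$
By Lemma 3,
$$\int_0^\theta\mathrm e^s\big(D(s)+D'(s)\big)\,ds=\mathrm e^\theta D(\theta)\le\mathrm e^\theta(\theta p_mz+U).$$
Averaging over $s$, including the atom, yields
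$$\mathbb E\,\mathsf{Cost}\le B+Q+c\beta G_T(0)+\rho U+c\big[\theta\mathrm e^\theta+\lambda(\mathrm e^\theta-1)+\beta\big]p_mz. \tag{9}$$
By (3), the bracket equals $\mathrm e^\theta$, so the last term is $\rho\,p_mz$. Since $\rho=1+c\alpha$, it remains to prove $Q+c\beta G_T(0)\le c\alpha B$.

The identity $\alpha p_e(t)-\beta r(t)=\bar r-r(t)$ and the bound $d(t)\le e(t)$ give
$$\alpha B-\beta G_T(0)\ge\sum_t\big(\bar r-r(t)\big)d(t)\ge0. \tag{10}$$
It therefore suffices that $r(1-\varphi)\le c(\bar r-r)$ at every step. This is clear when $\varphi=1$, which covers case (c). When $\varphi<1$, we have $r=\varphi\kappa_1\bar r$, and the requirement becomes
$$\kappa_1\varphi(1-\varphi)\le c\,(1-\kappa_1\varphi). \tag{11}$$

▷ **Case (a).** By (3), $\lambda/c=\lambda(\mathrm e^\theta-1)+\lambda\beta\le(1-\theta)\mathrm e^\theta\le1$. So $\kappa_1=\lambda\le c$, and (11) follows from $\varphi(1-\varphi)\le1-\kappa_1\varphi$.

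▷ **Case (b).** By (3), $\beta\le(1-\theta)\mathrm e^\theta$, so $1/c\le(2-\theta)\mathrm e^\theta-1\le\mathrm e-1$. It suffices to prove (11) with $c_0=1/(\mathrm e-1)$ in place of $c$, that is, $\kappa_1\varphi(1+c_0-\varphi)\le c_0$. The left side is at most $\kappa_1(1+c_0)^2/4$. This is at most $c_0$, because $4c_0/(1+c_0)^2=4(\mathrm e-1)/\mathrm e^2>0.93$. ∎

**Remark.** (i) The cost is convex in the schedule. Playing the expected schedule of MED is therefore a deterministic algorithm with the same guarantee.

(ii) With a constant price, memory costs nothing extra unless capacity binds. If $e(t)\le C$ for all $t$, then $L=0$, and the terms $\lambda(\mathrm e^\theta-1)+\beta$ drop out of the bracket in (9). Taking $\theta=1$ in (4) and in MED then gives the ratio $\mathrm e/(\mathrm e-1+\beta)$ for every fading meter.

### 4.3 A Matching Lower Bound

**Theorem 2.** *For every fading meter, every $w\ge0$ and every $0<C<\infty$, we have $\mathbf{PoU}\ge\rho(\beta,\kappa_{w+1})$. This holds for randomized algorithms, even if the spot price is known to equal $\beta p_g$ throughout. Under any of the conditions of Theorem 1, therefore,*
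$$\mathbf{PoU}=\rho(\beta,\kappa_{w+1}).$$

*Proof.* Rescale energy so that $C\ge1$. Set $p_m=1$, $p_g=\delta/\alpha$ and $p_e\equiv\beta p_g$ for a small $\delta>0$, so that $r\equiv\delta$. Suppose that an $R$-competitive algorithm exists for every $\delta$ and $T$. Write $R=1+\alpha b$ with $b\ge0$. We must show $b\ge c$. Constants in $O(\cdot)$ depend only on $R$, $\beta$ and $C$.

*The inputs.* Choose $t_1$ with $k(t_1+w+1,t_1)=\lambda$. Choose a multiple $J>w+1$ of the meter's period with $\kappa_J\le\delta$, and put $t_n=t_1+(n-1)J$. Take $T$ large enough for the following inputs to fit for all $n\le\delta^{-3}$.

- Input $I_n$ has demand $1$ at $t_1,\dots,t_n$ and $0$ elsewhere.
- Input $I_n^+$ adds a surge of $C+1$ at step $t_n+w+1$.

At step $t_i$, the algorithm cannot distinguish among the inputs $I_n$ and $I_n^+$ with $n\ge i$. Let $a_i\in[0,1]$ be its expected draw at that step, and let $S_n=\delta\sum_{i\le n}(1-a_i)$.

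On $I_n$, the algorithm pays at least $n\beta p_g+S_n+a_n$ in expectation. Generating everything costs $np_g$. Hence
$$S_n+a_n\le(1+b)\,n\delta. \tag{12}$$

On $I_n^+$, the reading at the surge is at least $1+\lambda v(t_n)$. The algorithm therefore pays at least $n\beta p_g+S_n+1+\lambda a_n$ in expectation. An offline schedule can draw one unit at each of $t_1,\dots,t_{n-1}$ and at the surge, and generate the rest. These draws are at least $J$ apart, so its peak is at most $\sum_{j\ge0}\kappa_J^j\le1/(1-\delta)$. Its cost is at most $1+n\beta p_g+O(\delta)$. With $Z_n=S_n-b\beta n\delta$, this gives
$$Z_n+\lambda a_n\le b\alpha+O(\delta). \tag{13}$$

*The algorithm must generate early on.* Let $Y_n=\delta\sum_{i\le n}a_i+b\,n\delta+b$. Inequality (12) says that $a_n+b\le Y_n$. Thus $Y_n-Y_{n-1}=\delta(a_n+b)\le\delta Y_n$, and so $Y_n\le b(1-\delta)^{-n}$. For $N=\lceil\theta/\delta\rceil$, it follows that
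$$Z_N\ge\theta-b(\mathrm e^\theta-1-\theta)-b\beta\theta-O(\delta). \tag{14}$$

*It must later expose itself to the surge.* We have $Z_n-Z_{n-1}=\delta(1-a_n-b\beta)$. While $a_n<1-b\beta-\delta$, the sequence $Z_n$ grows by more than $\delta^2$ per round. By (13) and (14), this can last only $O(\delta^{-2})$ rounds after $N$.

Let $n>N$ be the first index with $a_n\ge1-b\beta-\delta$. Then $Z_n\ge Z_N-b\delta$, and (13) gives
$$Z_N+\lambda(1-b\beta)\le b\alpha+O(\delta).$$
Insert (14) and let $\delta\to0$:
$$\theta+\lambda\le b\,\big(\mathrm e^\theta-\beta-\alpha\theta+\lambda\beta\big).$$
By (3), $\mathrm e^\theta-\beta=(\theta+\lambda)\mathrm e^\theta-\lambda$. The right side therefore equals $b(\theta+\lambda)(\mathrm e^\theta-\alpha)$, and $b\ge c$ follows. ∎

**Corollary 1.** *Consider a block or rolling window of $M\ge2$ steps and a generator of finite capacity.*

*(i) If $w\le M-2$, then, with arbitrary spot prices in $[\beta p_g,p_g]$,*
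$$\mathbf{PoU}=\frac1{1-W(1-\beta)}>2-\beta.$$

*(ii) If $w\ge M-1$ and the price is constant, then $\mathbf{PoU}=\rho(\beta,0)$, the value for the memoryless meter.*

*Proof.* In (i), $\lambda=\kappa_1=1$, and (3) reads $\theta\mathrm e^\theta=\alpha$. Hence $\rho=1/(1-\alpha\mathrm e^{-\theta})=1/(1-\theta)$. Since $\mathrm e^{-\theta}>1-\theta$, we have $\rho-1=\theta/(1-\theta)>\theta\mathrm e^\theta=\alpha$. In (ii), $\lambda=0$ and condition (c) holds. ∎

**Remark.** For $0<\beta<1$ and $\lambda=0$, equation (3) gives $\theta<1$, so $\rho(\beta,0)>\mathrm e/(\mathrm e-1+\beta)$. Theorem 2 thus contradicts Theorem 4 of [1], which asserts the latter ratio for its randomized algorithm RED under finite capacity.

The proof in [1] deletes demand that the capacity forces onto the grid, and takes the online and offline costs to fall equally. They need not: the offline optimum may already have paid for that layer, while RED with $s=\infty$ has not. The single-layer results of [1] are unaffected.

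## 5. Indivisible Units

The ratio $2-\beta$ in [1] concerns deterministic algorithms that serve each unit of demand from one source. We now find its counterpart. In this section, $C$, the demands and all schedules, online and offline, are integral. Let $s_*$ be the positive root of $s^2+\alpha s=\alpha$.

**Theorem 3.** *For a window meter of length $M\ge2$, look-ahead $w\le M-2$ and a constant spot price, the price of uncertainty for deterministic integral algorithms is*
$$\mathbf{PoU}_{\rm det}=1+\frac{1-\beta}{\max\{s_*,\beta\}}.$$

*Proof.* *Upper bound.* Here $\varphi\equiv1$ and $Q=0$. By Proposition 1 and (10), $\mathcal A_\infty$ costs at most $B/\beta+p_mz$ when $\beta>0$. Its ratio is thus at most $1/\beta=1+\alpha/\beta$.

Now run $\mathcal A_s$ with $s=s_*$, minimizing over integer $h$ only. The weights are $0$ or $1$, so (6) produces an integral schedule. The proof of Proposition 1 is unchanged. Since $z$ is an integer, Lemma 3 gives
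$$H_s\le\min\{G_T(0),\ s\,p_mz+U\}.$$
Also $p_mh_T\le H_s/s$. Put $R=1+\alpha/s$, so that $1+1/s=R+\beta/s$ and $Rs+1=R$. By (10), $\beta H_s\le\alpha B$. Therefore
$$\mathsf{Cost}\le B+\Big(1+\frac1s\Big)H_s+p_mz\le RB+RH_s+p_mz\le R\,(B+U+p_mz).$$

*Lower bound.* Suppose the ratio $1+\alpha b$ is achievable, with $bs_*<1$ and $b\beta<1$. The inputs and offline schedules of Theorem 2 are integral. So (12) and (13) hold with $\lambda=1$ and $a_i\in\{0,1\}$.

As long as all $a_i$ vanish, $Z_n=(1-b\beta)n\delta$. By (13), there is thus a first $n$ with $a_n=1$, and $\sigma=n\delta$ stays bounded as $\delta\to0$. At this index, $S_n=\sigma-\delta$. Passing to a limit point of $\sigma$ in (12) and (13) gives
$$1\le b\sigma\qquad\text{and}\qquad1+\sigma\le b(\alpha+\beta\sigma).$$
The first inequality implies $\sigma>s_*$. The function $1+\sigma-b(\alpha+\beta\sigma)$ is increasing in $\sigma$. It is positive at $s_*$, because $\alpha+\beta s_*=s_*(1+s_*)$. This contradicts the second inequality. ∎

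## 6. Numerical Comparison

The table evaluates the formulas. A thermal meter with $a=0.8$ and no look-ahead has $\lambda=0.8$.

| $\beta$ | $\frac{\mathrm e}{\mathrm e-1+\beta}$ | $\rho(\beta,0)$ | $\rho(\beta,0.8)$ | $\rho(\beta,1)$ | $2-\beta$ | Theorem 3 |
|---|---|---|---|---|---|---|
| 0 | 1.58 | 1.58 | 2.15 | 2.31 | 2.00 | 2.62 |
| 0.3 | 1.35 | 1.41 | 1.73 | 1.81 | 1.70 | 2.26 |
| 0.6 | 1.17 | 1.25 | 1.40 | 1.42 | 1.40 | 1.67 |

In each row, the worst-case excess cost under a window meter, $\rho(\beta,1)-1$, is more than twice the excess given by the single-layer formula. The whole increase is already present with two control steps per window.

## 7. Related Work

The closest work is Zhang et al. [1], from which we take the cost model, the threshold algorithms and the notion of price of uncertainty. Their single-layer problem extends ski rental [2] and the Bahncard problem [3]. Choosing among many caps resembles multislope ski rental [4].

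Later work on peak charges adds untrusted predictions [6, 7], replaces the generator by storage [8], or lets a fixed purchase be spread over time [9]. These models all charge the largest single decision. Look-ahead has been used against start-up costs [10] and against ramping limits [1]. We know of no earlier competitive analysis of this dispatching problem in which one reading spans several online decisions.

Several of our tools are borrowed. Truncating the exponential threshold distribution is familiar from ski rental with predictions [5]. The family of densities $\mathrm e^s/(\mathrm e^\theta-1+\beta)$ appears in [6], with $\theta$ as a trust parameter; here the meter determines $\theta$ through (3). The telescoping step in Proposition 1 is the be-the-leader argument [11]. The backward multipliers in Lemma 3 are in the spirit of the greedy duality of Hoffman, Kolen and Sakarovitch [12].

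## 8. Conclusion and Future Work

When the generator is finite, a meter's memory raises the price of uncertainty. Without look-ahead, we determined that price for every fading meter and arbitrary spot prices in $[\beta p_g,p_g]$. With look-ahead, we determined it under any of the three conditions of Theorem 1.

One case remains open: varying prices with $\kappa_1>0.93$ and $\kappa_{w+1}<\kappa_1$, as for a rolling window with $w\ge M-1$. There, Theorem 2 and MED run without look-ahead give only
$$\rho(\beta,\kappa_{w+1})\le\mathbf{PoU}\le\rho(\beta,\kappa_1).$$
Other open directions are Theorem 3 with varying prices, and meter memory combined with ramping limits.
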